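\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}\quad}
\newcommand{\dt}{\partial_t}
\newcommand{\La}{\Lambda}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\let\phi\varphi
\let\eps\varepsilon

\title{Sharp uniqueness thresholds\\ for a fractional tumor growth model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We find the fractional exponents for which data and control determine the state in a viscous Cahn--Hilliard tumor growth system of Colli, Gilardi and Sprekels. The diffusion operators are the powers $2\rho,2\sigma,2\tau\in(0,1)$ of the Dirichlet Laplacian in a smooth bounded three-dimensional domain, and the potential may be quartic or logarithmic. Uniqueness holds for all admissible proliferation functions and initial data and all square integrable controls if and only if $2\rho+\sigma+\tau+\max\{\sigma,\tau\}\ge3/4$. For bounded controls, the exact condition is $2\rho+\tau+2\max\{\sigma,\tau\}\ge3/4$. Below the first threshold, for every nonconcave proliferation function that is positive at the origin, there are arbitrarily small $L^2$ controls that produce a continuum of strong solutions from zero data. Below the second, for a class of proliferation functions vanishing at the origin, an unbounded initial nutrient produces two solutions without any control.

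\medskip\noindent{\bf Key words:} Fractional operators, Cahn--Hilliard systems, tumor growth, control-to-state mapping, nonuniqueness.

\medskip\noindent{\bf AMS (MOS) Subject Classification:} 35A02, 35K55, 35Q92, 35R11, 49J20.
\end{abstract}

\section{Introduction}

Colli, Gilardi and Sprekels \cite{CGSc} developed a control theory for the system
\begin{align}
&\dt\phi+A^{2\rho}\mu=P(\phi)(S-\mu),\label{e1}\\
&\dt\phi+B^{2\sigma}\phi+f(\phi)=\mu,\label{e2}\\
&\dt S+C^{2\tau}S=-P(\phi)(S-\mu)+u,\label{e3}\\
&\phi(0)=\phi_0,\qquad S(0)=S_0,\label{e4}
\end{align}
in $Q:=\Omega\times(0,T)$, where $\Omega\subset\R^3$ is a smooth bounded domain and $A,B,C$ are nonnegative selfadjoint operators in $L^2(\Omega)$. The unknowns are the tumor phase $\phi$, the chemical potential $\mu$ and the nutrient $S$. The control is $u$, the function $P\ge0$ is a proliferation rate, and $f=F'$ for a potential such as
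\[
F_{reg}(y)=\tfrac14(y^2-1)^2\quad\text{or}\quad
F_{log}(y)=(1+y)\ln(1+y)+(1-y)\ln(1-y)-c_1y^2 .
\]

The model originates from \cite{HZO}; for ordinary diffusion, see \cite{FGR,CGRS}. The fractional version was introduced in \cite{CGSw}, with an additional term $\alpha\dt\mu$ in \eqref{e1}. There, existence is proved for all exponents, and uniqueness if $D(A^\rho)$ and $D(C^\tau)$ embed in $L^4(\Omega)$. Vanishing relaxation limits are studied in \cite{CGSa}. For \eqref{e1}--\eqref{e4}, the control-to-state mapping is constructed on $L^2(Q)$ in \cite[Thm.~2.6]{CGSc}, under hypotheses that also include $D(B^\sigma)\subset L^4(\Omega)$ and $D(A^{2\rho})\subset L^\infty(\Omega)$. For the Laplacian, this requires that each of $\rho,\sigma,\tau$ be at least $3/8$. The remark following that theorem stresses that the control theory rests on uniqueness, and that uniqueness appears to be available only under these hypotheses. We know of no earlier example of nonuniqueness for the system.

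In this paper, we determine how far the exponents can be lowered when $A=B=C$ is the Dirichlet Laplacian and $\rho,\sigma,\tau\in(0,1/2)$. There are two thresholds. For $u\in L^2(Q)$ the solution is unique if
\begin{equation}\label{H2}
2\rho+\sigma+\tau+\max\{\sigma,\tau\}\ge\tfrac34,
\end{equation}
and for $u\in L^\infty(Q)$ it is unique under the weaker condition
\begin{equation}\label{Hinf}
2\rho+\tau+2\max\{\sigma,\tau\}\ge\tfrac34 .
\end{equation}
Thus any one of the three $L^4$ embeddings is enough, and for equal exponents $3/8$ can be replaced by $3/20$.

Our main results are two examples showing that neither condition can be improved. Both apply to $F_{reg}$ and $F_{log}$. If \eqref{H2} fails, $P(0)>0$, and $P$ is not concave on the domain of $F$, then some arbitrarily small $u\in L^2(Q)$ produces a continuum of solutions from $\phi_0=S_0=0$. These solutions lie in the Sobolev classes used in \cite{CGSc} and stay away from the singularities of $F$. If \eqref{Hinf} fails, $P(0)=0$, and $P$ is bounded away from zero near the upper end of the domain of $F$, then uniqueness fails with $u=0$ for a suitable unbounded $S_0\ge0$.

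Condition \eqref{H2} has a simple heuristic meaning. Let $a=4\rho$, $b=4\sigma$, $c=4\tau$ be the orders of the operators. A nutrient peak of width $r$ changes $\phi$ by an amount of order one if it has height $r^{-a-b}$ and lasts for a time $\theta\ge r^b$. Producing it costs $\int_Qu^2\approx r^{3-2a-2b}(\theta^{-1}+\theta r^{-2c})$. The least cost tends to zero with $r$ exactly when \eqref{H2} fails.

The first example follows the strategy of Vishik \cite{V} and of Albritton, Bru\'e and Colombo \cite{ABC}, in which a force sustains an unstable concentrating profile; see \cite{JS,GHLL} for the unforced counterpart. Here the profile is rescaled more slowly than its instability grows, which allows us to treat three operators with different scalings. The second example uses a subsolution emerging from zero, as in the classical work \cite{FW} on non-Lipschitz reactions. Our $P$ may be smooth, and the singularity is supplied by the nutrient. The uniqueness proof uses the pointwise inequality of \cite{CC,CI} in place of energy estimates.

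Section~\ref{STATE} contains the assumptions, the pointwise estimates and an existence result. Uniqueness is proved in Section~\ref{UNIQ}. The two examples occupy Sections~\ref{FORCED} and~\ref{FREE}.

\section{The state system}\label{STATE}

We assume that $0\in\Omega$ and write $B_r$ for the ball of radius $r$ about the origin. The norm and inner product of $H:=L^2(\Omega)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$. We take $A=B=C=-\Delta$ with zero Dirichlet conditions and set
\[
\La:=(-\Delta)^{1/2},\qquad V^s:=D(\La^s),\qquad \cZ_s:=H^1(0,T;H)\cap L^2(0,T;V^s).
\]
The operators in \eqref{e1}--\eqref{e3} are then $\La^a,\La^b,\La^c$. From now on, $C$ denotes a generic constant, and $\lesssim$ means $\le$ up to such a constant. The following assumptions are always in force:
\begin{align}
&a=4\rho,\quad b=4\sigma,\quad c=4\tau\quad\text{belong to }(0,2);\\
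&F\in C^3(I)\text{ on an open interval }I\ni0,\quad f'\ge-\ell\text{ for some }\ell\ge0,\notag\\
&\qquad f\to-\infty\text{ and }f\to+\infty\text{ at the left and right ends of }I;\\
&P:\R\to[0,P_*]\text{ is Lipschitz continuous and of class $C^2$ in }I;\label{hpP}\\
&\phi_0\in V^b\text{ takes values in a compact subset of }I,\quad S_0\in V^{c/2}.\label{hpz}
\end{align}
The last three are among the hypotheses of \cite{CGSc}. The function $f_1(y):=f(y)-f(0)+\ell y$ is maximal monotone and vanishes at $0$. A \emph{solution} is a triplet $(\mu,\phi,S)\in L^2(0,T;V^a)\times\cZ_b\times\cZ_c$ with $\phi\in I$ a.e.\ and $f(\phi)\in L^2(Q)$ that satisfies \eqref{e1}--\eqref{e4} almost everywhere.

We recall some standard consequences of subordination, the Gaussian heat kernel bound and the Hardy--Littlewood--Sobolev inequality (see \cite{D,SSV}). An operator is called positive if it preserves positivity. For $0<s\le2$, the operators $e^{-t\La^s}$ are positive contractions in every $L^p(\Omega)$, their kernels increase with $\Omega$, and
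\begin{equation}\label{smooth}
\|e^{-t\La^s}v\|_q\lesssim t^{-\frac3{s'}(\frac1p-\frac1q)}\|v\|_p
\quad\text{for }1\le p\le q\le\infty,\ 0<s'\le s,\ t\le T.
\end{equation}
For $s>0$, the operator $\La^{-s}$ is positive, and
\begin{equation}\label{HLS}
\La^{-s}:L^p\to L^q\text{ is bounded if }\tfrac3p-\tfrac3q<s,
\text{ or if }\tfrac3p-\tfrac3q=s\text{ and }1<p<q<\infty.
\end{equation}
For $0<\theta<2$ we have, with $c_\theta>0$,
\begin{equation}\label{boch}
\La^\theta v=c_\theta\int_0^\infty(v-e^{t\Delta}v)\,t^{-1-\theta/2}\,dt .
\end{equation}
Since $\|v-e^{t\Delta}v\|_p\le\min\{2\|v\|_p,t\|\Delta v\|_p\}$, it follows for $v\in C^2_c(\R^3)$ and small $r$ that
\begin{equation}\label{scale}
\|\La^\theta[v(\cdot/r)]\|_p\lesssim r^{3/p-\theta}\quad\text{for }0\le\theta<2,\ 1\le p\le\infty .
\end{equation}
If $v\in C_c^\infty(\R^3)$, this holds for all $\theta\ge0$. We fix $\Psi\in C_c^\infty(B_2)$ with $0\le\Psi\le1$ and $\Psi=1$ on $B_1$.

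Next, we introduce the positive operators
\[
R:=(1+\La^a)^{-1},\qquad E_sv(t):=\int_0^te^{-(t-t')\La^s}v(t')\,dt',\qquad E:=E_b .
\]
The formula $R=\int_0^\infty e^{-t}e^{-t\La^a}dt$ shows that $Rv\le\La^{-a}v$ for $v\ge0$. It also shows that $\|R\one\|_\infty<1$, and this number bounds the norm of $R$ in every $L^p(\Omega)$.

The letter $N$ denotes any operator $Nv(t)=\int_0^tn(t-t')v(t')\,dt'$ such that each $n(t)$ is both a function of $\La$ and a positive operator, with $\|n(\cdot)\one\|_\infty\in L^1(0,T)$. These operators commute, and their class is stable under sums, products and multiplication by $R$ or $\La^{-s}$. With respect to $\|e^{-\lambda t}v\|_{L^p(Q)}$, the norm of $N$ tends to zero as $\lambda\to\infty$. Hence, if $0\le\kappa<1/\|R\one\|_\infty$, the series $\sum_j(\kappa R+N)^j$ converges on every $L^p(Q)$, $1\le p\le\infty$.

The letter $\cN$ denotes any finite sum of products of such series, positive constants, $R$, $\La^{-s}$ and operators $N$. Every $\cN$ is positive, causal and bounded on every $L^p(Q)$, and it commutes with $R$ and $\La^{-s}$. Moreover, $\omega\,\cN v\le\cN(\omega v)$ for $v\ge0$ and every nonincreasing weight $\omega(t)>0$. By iteration, for $Y,Y_0\in L^1(Q)$ and $\kappa$ as above,
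\begin{equation}\label{neumann}
Y\le(\kappa R+N)Y+Y_0\quad\text{implies}\quad Y\le\cN Y_0 .
\end{equation}
Likewise, for $h\ge0$ and a constant $d\ge0$,
\begin{equation}\label{gron}
Y\le d+Eh+\ell EY\quad\text{implies}\quad Y\le e^{\ell T}(d+Eh).
\end{equation}

We need two auxiliary results. The first is a form of the inequalities of Kato and C\'ordoba--C\'ordoba, cf.\ \cite{CC,CI}.

\begin{lemma}\label{Kato}
Let $0<s<2$ and $w\in\cZ_s$, and let $j\in C^1(\R)$ be convex with $j(0)=j'(0)=0$ and $j'$ bounded. Then
\begin{equation}\label{kato1}
j(w)\le e^{-t\La^s}j(w(0))+E_s\bigl(j'(w)(\dt w+\La^sw)\bigr).
\end{equation}
If $\dt w+\La^sw+\xi=h$ in $L^2(Q)$, where $\xi w\ge0$ and $\xi=0$ on $\{w=0\}$, then
\begin{equation}\label{kato2}
w^++E_s\xi^+\le e^{-t\La^s}w(0)^++E_s(h\one_{\{w>0\}}),\quad
|w|+E_s|\xi|\le e^{-t\La^s}|w(0)|+E_s|h| .
\end{equation}
Finally, $|v|\le R|(1+\pi+\La^a)v|$ for $v\in V^a$ and every bounded function $\pi\ge0$.
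\end{lemma}

\begin{proof}
Jensen's inequality gives $j(e^{-t\La^s}v)\le e^{-t\La^s}j(v)$. Differentiating at $t=0$, we obtain $(j(v),\La^sz)\le(j'(v)\La^sv,z)$ for $v,z\in V^s$ with $z\ge0$. For $0\le z_0\in V^s$, we insert this in the derivative of $t'\mapsto(j(w(t')),e^{-(t-t')\La^s}z_0)$ and find \eqref{kato1}. Letting $j(y)\to y^+$ yields the first inequality in \eqref{kato2}, and adding the same inequality for $-w$ yields the second. For the last claim, take $s=a$ and $z=Rz_0$, and let $j(y)\to|y|$.
\end{proof}

\begin{lemma}\label{Dom}
Let $\vartheta:=\min\{a,b\}/(2b)$. There are positive operators $n_0(t)$, which are functions of $\La$, such that $\|n_0(t)\one\|_\infty\lesssim t^{\vartheta-1}$ and $|R\La^be^{-t\La^b}v|\le\La^{-a/2}n_0(t)|v|$ for $v\in H$.
\end{lemma}

\begin{proof}
Since $b<2$, the function $y^{(1-\vartheta)b/2}\exp(-y^{b/2})$ decays rapidly in the half-plane $\operatorname{Re}y\ge0$. By the Paley--Wiener theorem, it is the Laplace transform of some $k\in L^2(0,\infty)$. Its derivative along the imaginary axis belongs to $L^p$ for some $p\in(1,2]$. Hence $\theta k(\theta)\in L^{p'}$ by the Hausdorff--Young inequality, and so $k\in L^1$. As $R\La^b=(1-R)\La^{b-a}$, we have
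\[
R\La^be^{-t\La^b}=\La^{-a/2}\,t^{\vartheta-1}(1-R)\La^{\vartheta b-a/2}\int_0^\infty k(\theta)e^{\theta t^{2/b}\Delta}\,d\theta .
\]
Here $\vartheta b\le a/2$. It suffices to replace $1-R$ by $1+R$ and $k$ by $|k|$.
\end{proof}

The next estimates apply both to a solution and to the difference of two solutions.

\begin{proposition}\label{Master}
Let $0\le\pi\le P_*$ be measurable, $k\in\R$ and $g,u,\xi\in L^2(Q)$. Let $(\eta,w,\zeta)\in L^2(0,T;V^a)\times\cZ_b\times\cZ_c$ satisfy
\begin{gather*}
\dt w+\La^a\eta=\pi(\zeta-\eta)+g,\qquad \dt w+\La^bw+\xi=\eta+\ell w-k,\\
\dt\zeta+\La^c\zeta=-\pi(\zeta-\eta)-g+u,
\end{gather*}
where $w(0)$ is bounded, $\xi w\ge0$, and $\xi=0$ on $\{w=0\}$. Set $d:=|k|+\|w(0)\|_\infty$ and $\Sigma:=e^{-t\La^c}|\zeta(0)|+E_c|u|$. Then, uniformly in $\pi$,
\begin{gather}
|w|\lesssim d+E|\eta|,\qquad|\zeta|\le\Sigma+E_c(P_*|\eta|+|g|),\label{m1}\\
E|\eta|+E|\xi|\le\cN\bigl(d+ER\Sigma+ER|g|\bigr).\label{m2}
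\end{gather}
Moreover, every solution to \eqref{e1}--\eqref{e4} satisfies, with $\Sigma=e^{-t\La^c}|S_0|+E_c|u|$,
\begin{equation}\label{m3}
E|\mu|^m\le\cN\bigl(1+E(R\Sigma)^m\bigr)\quad\text{for }1<m<1/(1-\vartheta).
\end{equation}
\end{proposition}

\begin{proof}
From \eqref{kato2} and \eqref{gron} we obtain \eqref{m1} and
\begin{equation}\label{xi}
E|\xi|\le Cd+(1+N)E|\eta| .
\end{equation}
Set $z:=R\La^bw$. Duhamel's formula, Lemma~\ref{Dom} and \eqref{m1} give
\begin{equation}\label{z}
|z|\le Cd\,t^{\vartheta-1}+\La^{-a/2}N(|\eta|+|\xi|).
\end{equation}
By eliminating $\dt w$, we find that $(1+\pi+\La^a)(\eta-z)=\xi+g+\pi\zeta-\pi z-\ell w+k$. The last part of Lemma~\ref{Kato} therefore yields
\begin{equation}\label{eta}
|\eta|\le R|\xi|+N(|\eta|+|\xi|)+(1+N)R|g|+C(R\Sigma+d\,t^{\vartheta-1}).
\end{equation}
It is essential that $R|\xi|$ has coefficient one. We apply $E$, insert \eqref{xi}, and use \eqref{neumann} with $\kappa=1$. This proves \eqref{m2}.

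A solution corresponds to $\pi=P(\phi)$, $g=0$, $\xi=f_1(\phi)$ and $k=f(0)$. Note that $m<2$. We use \eqref{kato1} with functions $j$ such that $|j'|$ increases to $|f_1|^{m-1}$ on $I$. By \eqref{hpz}, Young's inequality and \eqref{m1}, we have for any $\delta>0$
\[
E|\xi|^m\le C+E|\mu+\ell\phi-k|^m\le C+(1+\delta+N)E|\mu|^m .
\]
On the other hand, \eqref{eta} and Jensen's inequality give
\[
|\mu|^m\le(1+\delta)R|\xi|^m+N(|\mu|^m+|\xi|^m)+C\bigl((R\Sigma)^m+t^{m(\vartheta-1)}\bigr).
\]
We apply $E$ and use \eqref{neumann} with $\kappa=(1+\delta)^2$ and $\delta$ small.
\end{proof}

Existence follows from the energy estimate of \cite{CGSw,CGSc}. We record it in the form needed in Section~\ref{FREE}.

\begin{theorem}\label{Exist}
For every $u\in L^2(Q)$, problem \eqref{e1}--\eqref{e4} has a solution. This remains true if $P(\phi)$ is replaced by $\tilde P(x,t,\phi)$, where $\tilde P:Q\times\R\to[0,P_*]$ is a Carath\'eodory function.
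\end{theorem}

\begin{proof}
Replace $f_1$ by its Yosida approximation $f_{1,\eps}$, with primitive $F_{1,\eps}\ge0$ vanishing at $0$. Use a Galerkin scheme based on the eigenfunctions of $\La$. Eliminating $\dt\phi$ gives a positive definite linear system for $\mu$, so the scheme is a Carath\'eodory system of ODEs for $(\phi,S)$. Testing by $\mu$, $\dt\phi$ and $S$ gives
\[
\|\La^{a/2}\mu\|^2+\|\dt\phi\|^2+\frac d{dt}\Bigl(\tfrac12\|\La^{b/2}\phi\|^2+\int_\Omega F_{1,\eps}(\phi)+\tfrac12\|S\|^2\Bigr)\le(\ell\phi-f(0),\dt\phi)+(u,S).
\]
By Gronwall's lemma, $\phi$ is bounded in $H^1(0,T;H)\cap L^\infty(0,T;V^{b/2})$, and $\mu,S$ are bounded in $L^2(Q)$. The equations then bound $\mu$ in $L^2(0,T;V^a)$ and $S$ in $\cZ_c$. The Aubin--Lions lemma allows us to pass to the Galerkin limit, and $\phi\in\cZ_b$ by maximal regularity. Since $(\La^b\phi,f_{1,\eps}(\phi))\ge0$, testing the second equation by $f_{1,\eps}(\phi)$ bounds this function and $\La^b\phi$ in $L^2(Q)$ uniformly in $\eps$. We let $\eps\to0$, using the same compactness and the maximal monotonicity of $f_1$.
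\end{proof}

\section{The control-to-state mapping}\label{UNIQ}

Together with Theorem~\ref{Exist}, the following result defines the control-to-state mapping on $L^2(Q)$ under \eqref{H2}, and on $L^\infty(Q)$ under \eqref{Hinf}.

\begin{theorem}\label{Unique}
Assume either \eqref{H2} and $u\in L^2(Q)$, or \eqref{Hinf} and $u\in L^\infty(Q)$. Then problem \eqref{e1}--\eqref{e4} has exactly one solution.
\end{theorem}

\begin{proof}
One of the following cases occurs:
\[
\text{(i) }c\le b,\ 2a+2b+c\ge3;\qquad
\text{(ii) }2a+b+2c\ge3;\qquad
\text{(iii) }2a+3c\ge3,\ u\in L^\infty(Q).
\]
We multiply $(a,b,c)$ by a factor in $(0,1]$ to obtain $(a',b',c')$ for which the relevant sum equals $3$. Let $\Sigma:=e^{-t\La^c}|S_0|+E_c|u|$, which belongs to $\cZ_c$ because $|S_0|\in V^{c/2}$. We use \eqref{smooth} and \eqref{HLS} throughout.

\step{First estimate}
We claim that
\begin{equation}\label{sig}
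ER\Sigma\in L^q(Q)\text{ for all }q<\infty,\qquad ER(R\Sigma)^m\in L^\infty(Q)\text{ for $m>1$ close to }1 .
\end{equation}

In case (i), set $\Sigma^*(x):=\sup_t\Sigma(x,t)$. Then $(\Sigma^*)^2\le S_0^2+2\|\dt\Sigma\|_{L^2(0,T)}\|\Sigma\|_{L^2(0,T)}$ a.e.\ in $\Omega$. The last two factors belong to $L^2(\Omega)$ and, by Minkowski's inequality, to $L^{6/(3-2c')}(\Omega)$. Hence $\Sigma^*\in L^p(\Omega)$ with $3/p=(3-c')/2=a'+b'$, and $R\Sigma^*\in L^{3/b'}(\Omega)$. Since $Ev\le\La^{-b}v$ for time-independent $v\ge0$, we obtain \eqref{sig} as soon as $m<2$ and $mb'<a+b$.

In case (ii), $\Sigma\in L^2(0,T;L^p)$ with $3/p=3/2-c'=a'+b'/2$. Thus $R\Sigma\in L^2(0,T;L^{6/b'})$. For $6/b'\le q<\infty$, the norm of $e^{-t\La^b}:L^{6/b'}\to L^q$ is square integrable in time, which gives the first claim. The norm of $e^{-t\La^b}R:L^{6/(mb')}\to L^\infty$ is $O(t^{\delta-m/2})$ with $\delta:=\min\{a',b'\}/(4b')$. H\"older's inequality in time gives the second claim for $m<1+\delta$.

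In case (iii), $S_0\in L^p(\Omega)$ with $3/p=(3-c')/2=a'+c'$. Hence $\|R\Sigma(t)\|_q\lesssim t^{-1+3/(qc')}$ for $3/c'\le q<\infty$, which gives the first claim. Fix such a $q$ with $q>3/a$. Then $\|R(R\Sigma)^m(t)\|_\infty\lesssim t^{-m+3/(qc')}$, which is integrable for $m$ close to $1$.

We fix $m\in(1,1/(1-\vartheta))$ as in \eqref{sig}, and we set $n:=m/(m-1)>2$ and
\[
\|v\|_*:=\|\omega v\|_{L^n(Q)},\qquad\omega(t):=t^{-3/(2n)}e^{-\lambda t},\quad\lambda\ge1 .
\]

\step{Second estimate}
We claim that, for every $\eps>0$ and all large $\lambda$,
\begin{equation}\label{small}
\|ER(\Sigma v)\|_*\le\eps\|v\|_*\quad\text{for all }v\ge0 .
\end{equation}
For $L>0$, let $\Sigma'$ be $(\Sigma^*-L)^+$, $(\Sigma-L)^+$ or $e^{-t\La^c}(|S_0|-L)^+$ in the three cases. Then $\Sigma\le\Sigma'+L+C$. Since $\|ERv\|_*\le\lambda^{-1}\|v\|_*$, it suffices to show that the norm of $v\mapsto ER(\Sigma'v)$ tends to zero as $L\to\infty$, uniformly in $\lambda$. In the first two cases we may omit the weight, because it is decreasing.

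In case (i), Minkowski's inequality gives
\[
\|ER(\Sigma'v)\|_{L^n(0,T)}\le\La^{-a-b}\bigl(\Sigma'\|v\|_{L^n(0,T)}\bigr)\quad\text{a.e.\ in }\Omega,
\]
so the norm is $O(\|\Sigma'\|_p)$. In case (ii),
\[
\|ER(\Sigma'v)(t)\|_n\lesssim\int_0^t(t-t')^{-1/2}\|\Sigma'(t')\|_p\|v(t')\|_n\,dt' .
\]
By the Hardy--Littlewood--Sobolev inequality in time, the norm is $O(\|\Sigma'\|_{L^2(0,T;L^p)})$. In case (iii), we have $\|\Sigma'(t)\|_{3/a'}\lesssim t^{-1}\|(|S_0|-L)^+\|_p$, whence
\[
\|ER(\Sigma'v)(t)\|_n\lesssim\|(|S_0|-L)^+\|_p\int_0^t\|v(t')\|_n\frac{dt'}{t'} .
\]
We move $e^{-\lambda t}$ under the integral and use Hardy's inequality $\int_0^Tt^{-3/2}(\int_0^th\,dt'/t')^ndt\le(2n)^n\int_0^Tt^{-3/2}h^ndt$. This proves \eqref{small}.

\step{Conclusion}
Let $(\mu_i,\phi_i,S_i)$, $i=1,2$, be solutions, let $(\eta,w,\zeta)$ be their difference, and set $W:=E|\eta|$. By \eqref{m2} and \eqref{sig}, $W\le E|\mu_1|+E|\mu_2|$ belongs to $L^q(Q)$ for all $q<\infty$. Also, $\|W(t)\|\lesssim t^{1/2}$. Therefore
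\[
\|W\|_*^n\le\Bigl(\int_Qt^{-9/5}W^2\Bigr)^{5/6}\Bigl(\int_QW^{6n-10}\Bigr)^{1/6}<\infty .
\]
We apply Proposition~\ref{Master} to the difference, with zero data, $\pi=P(\phi_1)$, $\xi=f_1(\phi_1)-f_1(\phi_2)$ and $g=(P(\phi_1)-P(\phi_2))(S_2-\mu_2)$. Together with \eqref{m1} for $S_2$, it gives
\[
W\le\cN ER|g|,\qquad|g|\lesssim(\Sigma+M)W,\quad\text{where }M:=|\mu_2|+E_c|\mu_2| .
\]
By \eqref{m3} and \eqref{sig}, $ER(M^m)$ is bounded. H\"older's inequality yields $ER(MW)\lesssim(ER(W^n))^{1/n}$, and so $\|ER(MW)\|_*\lesssim\lambda^{-1/n}\|W\|_*$. We arrive at $\|W\|_*\le C(\eps+\lambda^{-1/n})\|W\|_*$, with $C$ independent of $\eps$ and $\lambda$. Thus $W=0$. It follows that $\eta=g=0$, and $w=\zeta=0$ by \eqref{m1}.
\end{proof}

\section{Nonuniqueness for square integrable controls}\label{FORCED}

In this section, we assume that \eqref{H2} fails, that is,
\begin{equation}\label{sub}
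2(a+b+c)-\min\{b,c\}<3,
\end{equation}
and that
\begin{equation}\label{hpforced}
F\in C^4(I),\qquad f(0)=0,\qquad P(0)>0,\qquad P\text{ is not concave on }I .
\end{equation}
We set $s:=a+b$ and note that $s<3/2$ and $a+c<3/2$. We write $\La_0$ for $(-\Delta)^{1/2}$ on $\R^3$, and $I_0$ for the component of $\{y\in I:P(y)>0\}$ that contains $0$. The first task is to find an unstable profile.

\begin{lemma}\label{Profile}
There are $\Phi\in C_c^\infty(\R^3)$ with values in $I_0$ and $v\in C_c^2(\R^3)$ such that
\[
\int_{\R^3}Uv^2>\int_{\R^3}|\La_0^{s/2}v|^2,\qquad\text{where}\quad U:=\frac{P'(\Phi)}{P(\Phi)}\,\La_0^s\Phi .
\]
\end{lemma}

\begin{proof}
At an endpoint of $I_0$ lying in $I$ we have $P=P'=0$, which is incompatible with concavity of $P$ on $I_0$. If there is no such endpoint, then $I_0=I$. In either case, $P''>0$ on some $[y_0-\eps,y_0+\eps]\subset I_0$. Let
\[
\Phi(x):=\Psi(x/2)(y_0+\eps\sin kx_1),\quad k\ge1,\qquad v:=P(\Phi)z,
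\]
with a fixed nonzero $z\in C_c^\infty(B_1)$. We use the identity behind the ground state representation of \cite{FLS},
\[
(pz-p'z')^2=pp'(z-z')^2+(p-p')(pz^2-p'z'^2),
\]
in the Gagliardo integral for $\int|\La_0^{s/2}v|^2$. It gives, with $C$ independent of $k$,
\[
\int Uv^2-\int|\La_0^{s/2}v|^2\ge\int P(\Phi)z^2\bigl[P'(\Phi)\La_0^s\Phi-\La_0^sP(\Phi)\bigr]-C .
\]
The bracket at $x$ is a positive constant times
\[
\int_{\R^3}\frac{P(\Phi(x'))-P(\Phi(x))-P'(\Phi(x))(\Phi(x')-\Phi(x))}{|x-x'|^{3+s}}\,dx' .
\]
Let $x\in B_1$. The region $|x-x'|\ge1$ contributes $O(1)$. In the remaining region, the numerator is at least a positive multiple of $(\sin kx_1'-\sin kx_1)^2$. By scaling, this region contributes at least a positive multiple of $k^s$, uniformly in $x$. We choose $k$ large.
\end{proof}

We fix this profile. Then $U\in C^1(\R^3)$ and $|U|+|x\cdot\nabla U|\lesssim(1+|x|)^{-3-s}$. Let $X:=V^{a/2}$, with inner product $(\La^{a/2}\cdot,\La^{a/2}\cdot)$, and let $p_a:=6/(3+a)$. As $X\subset L^{6/(3-a)}(\Omega)$, we have
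\begin{equation}\label{hold}
|(h,v)|\lesssim\|h\|_{p_a}\|v\|_X,\qquad\|hv\|_{p_a}\lesssim\|h\|_{3/a}\|v\|_X .
\end{equation}
Set $U_r:=r^{-s}U(\cdot/r)$. The map $v\mapsto\La^{-a}(U_rv)$ is symmetric on $X$ and has norm $O(r^{-b})$. Hence
\[
\cG_rv:=-\La^bv+\La^{-a}(U_rv),\qquad v\in V^{a/2+b},
\]
defines a selfadjoint operator in $X$ with compact resolvent.

\begin{lemma}\label{Gap}
There are $0<\kappa_1<\kappa_2$ such that, for all small $r$, the operator $r^b\cG_r$ has an eigenvalue larger than $\kappa_2$ and none in $(\kappa_1,\kappa_2]$.
\end{lemma}

\begin{proof}
We use the Birman--Schwinger principle. For $r>0$, let $\La_r$ be the analogue of $\La$ on $r^{-1}\Omega$. For $r\ge0$ and $\kappa>0$, set $T_r:=(\La_r^s+\kappa\La_r^a)^{-1/2}$, extended by zero to $L^2(\R^3)$ if $r>0$. Let $\mathfrak n_r(\kappa)$ be the largest dimension of a subspace on which the form
\begin{equation}\label{form}
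\int\bigl(Uv^2-|\La_r^{s/2}v|^2-\kappa|\La_r^{a/2}v|^2\bigr)
\end{equation}
is positive definite. This is the number of eigenvalues of $T_rUT_r$ above $1$. For $r>0$, scaling and the min-max principle show that it is also the number of eigenvalues of $r^b\cG_r$ above $\kappa$.

The function $y^{-a/4}(y^{b/2}+\kappa)^{-1/2}$ is completely monotone. Hence $T_r=\int e^{-t\La_r^2}\,d\mathfrak m(t)$ for a positive measure $\mathfrak m$ on $(0,\infty)$, and
\[
\int\min\{1,t^{-3/4}\}\,d\mathfrak m(t)\lesssim\int_0^1y^{-1/4}\,y^{-a/4}(y^{b/2}+\kappa)^{-1/2}\,dy<\infty .
\]
Since $U\in L^1\cap L^\infty$, the operators $|U|^{1/2}e^{-t\La_r^2}$ have norm $O(\min\{1,t^{-3/4}\})$. For each $t>0$, they converge to $|U|^{1/2}e^{-t\La_0^2}$ in the Hilbert--Schmidt norm as $r\to0$, by dominated convergence of the heat kernels. Thus $T_rUT_r$ converges in norm to the compact operator $T_0UT_0$.

The function $\mathfrak n_0$ is finite and nonincreasing, and it is positive for small $\kappa$ by Lemma~\ref{Profile}. So it is a positive constant on some open interval. For $\kappa$ in this interval, $1$ is not an eigenvalue of $T_0UT_0$. Otherwise, \eqref{form} would be nonnegative on a subspace of dimension $\mathfrak n_0(\kappa)+1$, and positive definite there for every smaller $\kappa$. For any $\kappa_1<\kappa_2$ in the interval, we conclude that $\mathfrak n_r(\kappa_1)=\mathfrak n_r(\kappa_2)\ge1$ for small $r$.
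\end{proof}

\begin{theorem}\label{Forced}
Assume \eqref{sub} and \eqref{hpforced}, and let $\phi_0=S_0=0$. There are controls $u$ of arbitrarily small norm in $L^2(Q)$ for which \eqref{e1}--\eqref{e4} has a continuum of solutions. Their components $\phi$ are pairwise distinct and take values in one compact subset of $I$, and
\begin{equation}\label{reg}
\mu\in L^\infty(0,T;V^a),\qquad\phi\in W^{1,\infty}(0,T;H)\cap H^1(0,T;V^{b/2})\cap L^\infty(0,T;V^b).
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{sub}, we can fix $0<\gamma<\min\{b,c\}$ with $3-2s-2c+\gamma>0$. We set
\[
r=r(t):=t^{1/\gamma},\qquad\lambda=\lambda(t):=r^{-b},
\]
so that $1/t=o(\lambda)$ as $t\to0$. Let $t_0>0$ be small.

\step{The first solution}
Take a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. We prescribe the phase and read off the other functions from the equations:
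\begin{gather*}
\bar\phi:=\chi(t/t_0)\Phi(x/r),\qquad\bar\mu:=\dt\bar\phi+\La^b\bar\phi+f(\bar\phi),\qquad
D:=\frac{\dt\bar\phi+\La^a\bar\mu}{P(\bar\phi)},\\
\bar S:=\bar\mu+D,\qquad u:=\dt\bar S+\La^c\bar S+P(\bar\phi)D .
\end{gather*}
As functions of $x/r$, the functions $t^j\dt^j\bar\phi$ stay in bounded subsets of $C_c^\infty$, and $f(\bar\phi)$ and $t\dt f(\bar\phi)$ stay in a bounded subset of $C_c^2$. Multiplication by $1/P(\bar\phi)$ is uniformly bounded for the norm $\|(\La+1/r)^\theta\cdot\|$ if $\theta=0$ or $\theta=2$, and hence for $\theta=c$ by interpolation. Thus \eqref{scale} gives, uniformly in $t_0$,
\begin{equation}\label{base}
\|D\|+\|\bar S\|+t\|\dt\bar S\|+r^c\|\La^c\bar S\|\lesssim r^{3/2-s},\qquad
\|D\|_\infty+t\|\dt D\|_\infty\lesssim r^{-s}.
\end{equation}
Since $1/t\le r^{-c}$ for $t\le1$, we obtain
\[
\int_Qu^2\lesssim\int_0^{2t_0}t^{(3-2s-2c)/\gamma}\,dt\to0\quad\text{as }t_0\to0 .
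\]
The same bound shows that $\bar S\in\cZ_c$. So $(\bar\mu,\bar\phi,\bar S)$ is a solution with zero initial data. It satisfies \eqref{reg}, because $s<3/2$ and $b/2+\gamma<3/2$.

\step{The approximating problem}
Fix $d_0>0$ such that the closed $d_0$-neighborhood of the range of $\Phi$ lies in $I$. Let $\cT$ be the truncation at the levels $\pm d_0$, and set
\begin{gather*}
f^\sharp:=f(\bar\phi+\cT w)-f(\bar\phi),\qquad P^\sharp:=P(\bar\phi+\cT w)-P(\bar\phi),\\
g:=P(\bar\phi)(\zeta-\eta)+P^\sharp\bigl(D+\cT(\zeta-\eta)\bigr).
\end{gather*}
We consider the system
\begin{equation}\label{pert}
\dt w+\La^a\eta=g,\qquad\dt w+\La^bw+f^\sharp=\eta,\qquad\dt\zeta+\La^c\zeta=-g .
\end{equation}
If $|w|,|\zeta-\eta|\le d_0$, it says that $(\bar\mu+\eta,\bar\phi+w,\bar S+\zeta)$ solves \eqref{e1}--\eqref{e3} with the same $u$.

The function $g$ is nonincreasing in $\eta$ and can be written as $g=\pi(\zeta-\eta)+P^\sharp D$ with $0\le\pi\le P_*$. For $t\ge t_1>0$, it is Lipschitz continuous in $(\eta,w,\zeta)$. With $z:=R\La^bw$, the first two equations give
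\begin{equation}\label{ell}
(1+\La^a)(\eta-z)=g+f^\sharp .
\end{equation}
By strong monotonicity, this defines $\eta\in H$ as a Lipschitz function of $(w,\zeta,z)\in H^3$ that vanishes at the origin. Moreover, $\|z\|\le\theta\|\La^bw\|+C_\theta\|w\|$ for every $\theta>0$. Maximal $L^2$ regularity and the contraction principle therefore give a unique solution on $[t_1,T]$, which depends Lipschitz continuously on $(w,\zeta)(t_1)\in V^{b/2}\times H$.

The map $w\mapsto f^\sharp$ is Lipschitz continuous in $H$, and $\|\nabla f^\sharp\|\lesssim(1+\|\nabla\bar\phi\|_3)\|\nabla w\|\lesssim\|\nabla w\|$ on $H_0^1(\Omega)$. Comparing the $K$-functionals of $f^\sharp$ and $w$ for the couple $(H,H^1_0(\Omega))$, we find that
\begin{equation}\label{fsharp}
\|\La^\theta f^\sharp\|\lesssim\|\La^\theta w\|\quad\text{for }0\le\theta\le1,\text{ uniformly in }t .
\end{equation}

For $t_1\in(0,t_0)$ and $\eps\ge0$, we take $\zeta(t_1)=0$ and $w(t_1)=\eps v_1$. Here $v_1$ is an eigenfunction for the largest eigenvalue of $\cG_{r(t_1)}$, normalized in $X$. We have $\eta\in L^2(t_1,T;V^a)$ by the first equation. So finitely many applications of \eqref{fsharp} and maximal regularity give $w\in H^1(t_1,T;X)\cap L^2(t_1,T;V^{a/2+b})$, with bounds that are locally uniform in $\eps$. By interpolation, $w\in C^0([t_1,T];X)$ depends continuously on $\eps$.

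\step{First a priori estimate}
In this step and the next, constants are independent of $t_0,t_1,\eps$, and $o(1)$ tends to zero with $t_0$. Let $\eps>0$ and $\varrho:=\|w\|_X$. Fix $\kappa_1<\nu_1<\nu_2<\kappa_2$ and set
\[
Y_i:=(\cG_r-\nu_i\lambda)w,\qquad
J_i:=(Y_i,w)_X=\int_\Omega U_rw^2-\|\La^{s/2}w\|^2-\nu_i\lambda\varrho^2 .
\]
The $J_i$ will serve as Chetaev functions. Lemma~\ref{Gap} implies that
\begin{equation}\label{gap}
\lambda\varrho+\|\La^bw\|_X\lesssim\|Y_i\|_X,\qquad i=1,2 .
\end{equation}
Suppose that, on some interval $[t_1,t_2]\subset[t_1,t_0]$,
\begin{equation}\label{boot}
\varrho\le r^6\quad\text{and}\quad\|\zeta\|_{p_a}\le\lambda^{1/2}\varrho .
\end{equation}
We show that $\dt w$ is close to $\cG_rw$ there. First,
\[
P'(\bar\phi)D-U_r=\frac{P'(\bar\phi)}{P(\bar\phi)}\bigl[\dt\bar\phi+\La^a(\dt\bar\phi+f(\bar\phi))+(\La^s-\La_0^s)\bar\phi\bigr].
\]
By the maximum principle, the heat flows of $\bar\phi(t)$ in $\Omega$ and in $\R^3$ differ at time $t'$ by $O(\min\{1,t'\})$. Hence the last term in the bracket is bounded, by \eqref{boch}. Together with \eqref{scale}, this gives $\|P'(\bar\phi)D-U_r\|_{3/a}\lesssim1/t$. Also, $|P^\sharp-P'(\bar\phi)w|\lesssim\min\{|w|,w^2\}\le|w|^{1+a/3}$, and $(1+a/3)p_a=2$. By \eqref{hold}, \eqref{base} and \eqref{boot},
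\begin{equation}\label{nonl}
\|P^\sharp D-U_rw\|_{p_a}\lesssim\varrho/t+r^{-s}\varrho^{1+a/3}=o(1)\lambda\varrho .
\end{equation}
Next, let $\eta_0:=\La^{-a}(U_rw)$. Then \eqref{ell} becomes
\[
(1+\pi+\La^a)(\eta-\eta_0)=(P^\sharp D-U_rw)+\pi\zeta+\La^bw+f^\sharp-(1+\pi)\eta_0 .
\]
Testing by $\eta-\eta_0$, we obtain
\[
\|\eta-\eta_0\|_X\lesssim o(1)\lambda\varrho+\|\La^{b-a}w\|_X+\|\eta_0\| .
\]
Splitting the spectrum of $\La$ at $1/r$ gives $\|\La^{b-a}w\|_X\lesssim r^a\|\La^bw\|_X+(1+r^a\lambda)\varrho$. By \eqref{HLS},
\[
\|\eta_0\|\lesssim\|U_rw\|_{6/(3+2a)}\lesssim\|U_r\|_{2/a}\,\varrho\lesssim r^{a/2}\lambda\varrho .
\]
Since $\dt w-\cG_rw=\eta-\eta_0-f^\sharp$, we conclude from \eqref{fsharp}, \eqref{gap} and \eqref{nonl} that
\begin{equation}\label{err}
\|\dt w-\cG_rw\|_X\le o(1)\|Y_i\|_X,\qquad\|\eta\|+\|g\|_{p_a}\lesssim\|Y_1\|_X .
\end{equation}

\step{Second a priori estimate}
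We have $\|\dt U_r\|_{3/a}+|\lambda'|\lesssim\lambda/t=o(1)\lambda^2$. Hence, by \eqref{gap} and \eqref{err}, for small $t_0$,
\begin{equation}\label{chet}
J_i'=2(Y_i,\dt w)_X+o(1)\lambda^2\varrho^2\ge2\nu_i\lambda J_i+\|Y_i\|_X^2\quad\text{on }[t_1,t_2].
\end{equation}
Both $J_i$ are positive at $t_1$, so they remain positive. In particular, $\varrho>0$ and
\begin{equation}\label{cone}
(\nu_2-\nu_1)\lambda\varrho^2\le J_1\lesssim\lambda\varrho^2,\qquad\|\La^{s/2}w\|^2\lesssim\lambda\varrho^2 .
\end{equation}
As $\lambda$ decreases, \eqref{chet} gives $J_1(t)\ge\int_{t_1}^te^{2\nu_1\lambda(t)(t-t')}\|Y_1(t')\|_X^2\,dt'$. By \eqref{err} and the Schwarz inequality,
\[
\|\zeta(t)\|_{p_a}\le\int_{t_1}^t\|g\|_{p_a}\lesssim\bigl(J_1(t)/\lambda(t)\bigr)^{1/2}\lesssim\varrho(t).
\]
For small $t_0$, this strictly improves the second condition in \eqref{boot}. By continuity, all of the above estimates hold on $[t_1,t_0]$ under the sole assumption that $\varrho\le r^6$ there. In that case, for some constant $K$,
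\begin{equation}\label{decay}
J_1(t)\le J_1(t_0)\,\omega(t)^2,\qquad\varrho(t)\le K\varrho(t_0)\,\omega(t),\qquad
\omega(t):=\exp\Bigl(-\nu_1\int_t^{t_0}\lambda\Bigr).
\end{equation}
Since $\gamma<b$, the function $\omega$ vanishes at $0$ faster than every power of $t$. Moreover, $\omega r^{-6}$ is increasing on $(0,t_0]$ if $t_0$ is small. We now fix $t_0$, and constants may depend on it.

\step{Passage to the limit}
The quantity $\max_{[t_1,t_0]}\varrho r^{-6}$ is continuous in $\eps$, vanishes at $\eps=0$, and is unbounded. Let $\eps_1$ be the least $\eps$ at which it equals $1$. For $\eps=\eps_1$, \eqref{decay} gives $\varrho(t_0)\ge\delta_0:=r(t_0)^6/K$. Thus, for every $\delta\in(0,\delta_0)$ and every $t_1$, there is $\eps\in(0,\eps_1)$ with $\varrho(t_0)=\delta$. For this solution, \eqref{err}--\eqref{decay} yield
\begin{equation}\label{unif}
\|\La^{s/2}w(t)\|^2+\int_{t_1}^t\|\eta\|^2\lesssim\delta^2\omega(t)^2\quad\text{for }t_1\le t\le t_0 .
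\end{equation}
We say that $v$ is \emph{flat in $L^p$} if $\|t^{-j}v\|_{L^p(Q)}\le C_j\delta$ for all $j\ge0$, with $C_j$ independent of $\delta$ and $t_1$. Functions are extended by zero for $t<t_1$. We have
\begin{equation}\label{gbound}
|g|\lesssim|\zeta|+|\eta|+t^{-s/\gamma}|w| .
\end{equation}
We use \eqref{unif}, Gronwall's lemma for $\|\zeta\|$, and the Lipschitz dependence on $[t_0,T]$. They show that $w,\eta,\zeta,g$ are flat in $L^2$. Hence $w$ and $\zeta$ are bounded in the norms of $\cZ_b$ and $\cZ_c$ over $(t_1,T)$.

Along a sequence $t_1\to0$, the functions $w,\zeta,z$ converge strongly in $L^2(t',T;H)$ for every $t'>0$, by the Aubin--Lions lemma. So does $\eta$, by \eqref{ell}. Also, $w(t_0)$ converges in $X$, since $V^{s/2}\subset X$ is compact. The limit solves \eqref{pert} in $Q$, belongs to $L^2(0,T;V^a)\times\cZ_b\times\cZ_c$, and is flat in $L^2$. It satisfies
\[
w(0)=\zeta(0)=0,\qquad\|w(t_0)\|_X=\delta .
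\]

\step{Separation}
Suppose that $w,\eta,\zeta$ are flat in $L^p$. Then so are $f^\sharp$ and $g$, by \eqref{gbound}. We have $w=E(\eta-f^\sharp)$ and $\zeta=-E_cg$. By \eqref{smooth}, Lemma~\ref{Dom} and Young's inequality in time, $w,\zeta,z$ are flat in $L^q$ whenever $1/p-1/q$ is smaller than a positive number that depends only on $a,b,c$. The same holds for $\eta$, because \eqref{ell} and Lemma~\ref{Kato} give
\[
|\eta|\le|z|+CR\bigl(|z|+|\zeta|+t^{-s/\gamma}|w|\bigr).
\]
After finitely many steps, $w,\eta,\zeta$ are flat in $L^\infty$. For all small $\delta$, the truncations are therefore inactive. Then $(\bar\mu+\eta,\bar\phi+w,\bar S+\zeta)$ is a solution, and $\phi:=\bar\phi+w$ stays in a fixed compact subset of $I$. Different values of $\delta$ give different $\phi$.

\step{Regularity}
By maximal regularity on the intervals $(0,t)$, $\dt w$ is flat in $L^2$. In view of \eqref{base}, the functions $f^\sharp$ and $P(\phi)\zeta+P^\sharp D$ belong to $H^1(0,T;H)$ and vanish at $t=0$. Let $\partial^h$ be the backward difference quotient in time, with $w,\eta,\zeta,\phi$ extended by zero to $t<0$. We apply it to
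\[
(1+P(\phi)+\La^a)\eta=\La^bw+f^\sharp+P(\phi)\zeta+P^\sharp D
\]
and to the second equation in \eqref{pert}. As $\eta$ is bounded and $P(\phi)\in H^1(0,T;H)$, we find that
\[
\|\partial^hw\|_{\cZ_b}\lesssim1+\|\partial^h\eta\|_{L^2(Q)}\lesssim1+\|R\La^b\partial^hw\|_{L^2(Q)} .
\]
The last term can be absorbed, since $\partial^hw$ is bounded in $L^2(Q)$. Hence $\dt w\in\cZ_b$. Then \eqref{pert} shows that $\La^a\eta,\La^bw\in L^\infty(0,T;H)$, which proves \eqref{reg}.
\end{proof}

\section{The uncontrolled system}\label{FREE}

To show that \eqref{Hinf} is sharp, we place the singularity in the initial nutrient. We assume that
\begin{equation}\label{hpfree}
f(0)=P(0)=0,\qquad P\ge P_0>0\text{ on }I\cap[y_1,\infty)\text{ for some positive }y_1\in I .
\end{equation}
An example is $P(y)=y^2/(1+y^2)$. If $u=0$ and $\phi_0=0$, then $(0,0,e^{-t\La^c}S_0)$ is a solution for every $S_0$.

\begin{theorem}\label{Free}
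Suppose that \eqref{Hinf} fails and that \eqref{hpfree} holds. Let $u=0$ and $\phi_0=0$. There are data $S_0\ge0$ of arbitrarily small norm in $V^{c/2}$ for which \eqref{e1}--\eqref{e4} has a second solution. For some $t_0>0$, it satisfies $\phi\ge y_1$ a.e.\ in
\[
\mathcal K:=\{(x,t):\ 0<t<t_0,\ |x|<t^{1/c}\}.
\]
\end{theorem}

\begin{proof}
Let $m_0:=\max\{b,c\}$, so that $2a+c+2m_0<3$. We choose $\beta$ with
\[
a+m_0<\beta<\min\{(3-c)/2,\ 3a/2+m_0\},
\]
and set $S_0:=\eps\Psi(x/r_0)|x|^{-\beta}$, where $B_{3r_0}\subset\Omega$ and $\eps>0$ is arbitrary. A dyadic decomposition and \eqref{scale} show that $S_0\in V^{c/2}$. We write $\Sigma:=e^{-t\La^c}S_0$ and $r:=t^{1/c}$.

Define $\tilde P(x,t,y):=P(\max\{y,y_1\})$ on $\mathcal K$ and $\tilde P(x,t,y):=P(y)$ elsewhere. Theorem~\ref{Exist} provides a solution $(\mu,\phi,S)$ with $\pi:=\tilde P(x,t,\phi)$ in place of $P(\phi)$. It suffices to show that $\phi\ge y_1$ on $\mathcal K$ for small $t_0$, since then $\pi=P(\phi)$. The constants below do not depend on $t_0$.

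\step{Lower bound for the chemical potential}
The function $v:=e^{-P_*t}\Sigma-S$ satisfies $\dt v+\La^cv+\pi v\le P_*|\mu|$ and $v(0)=0$. By \eqref{kato2}, $S\ge e^{-P_*T}\Sigma-P_*E_c|\mu|$. With $\xi:=f_1(\phi)$, we have
\[
\mu=R(\pi S-\pi\mu+\xi-\ell\phi)+R\La^b\phi .
\]
We use \eqref{m1} and \eqref{z} with $d=0$ and obtain
\begin{equation}\label{lower}
\mu\ge e^{-P_*T}R(\pi\Sigma)-G,\qquad G:=\La^{-a/2}\cN(|\mu|+|\xi|).
\end{equation}
By \eqref{m2}, $EG\le\cN\La^{-3a/2}E\Sigma$. Since $\beta-3a/2<m_0$, we have $\La^{-3a/2}S_0\in L^q(\Omega)$ for some $q>3/m_0$. We apply \eqref{smooth} to the semigroup of order $m_0$ in
\[
\La^{-3a/2}E\Sigma(t)=\int_0^te^{-(t-t')\La^b}e^{-t'\La^c}\La^{-3a/2}S_0\,dt' .
\]
As $\cN$ is causal, it follows that
\begin{equation}\label{EG}
\|EG\|_{L^\infty(\Omega\times(0,t_0))}\lesssim t_0^{1-3/(qm_0)} .
\end{equation}

Next, for $\theta\in\{a,c\}$, comparison with the domain $B_{3r}$ and scaling show that $e^{-t'\La^\theta}\one_{B_r}\gtrsim1$ on $B_{2r}$ if $r^\theta\le t'\le2r^\theta$. Hence $\Sigma(t)\gtrsim r^{-\beta}$ on $B_r$, and $R\one_{B_r}\gtrsim r^a$ on $B_{2r}$. Since $\pi\ge P_0$ on $\mathcal K$, we deduce that
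\begin{equation}\label{source}
R(\pi\Sigma)\gtrsim r^{a-\beta}\one_{B_{2r}}\quad\text{for }t<t_0 .
\end{equation}

\step{Comparison}
Fix $y_2\in I$ with $y_2>y_1$, and let $\psi:=y_2\Psi(x/r)$. On $(0,t_0)$ we have $\psi\in\cZ_b$ and $\psi(0)=0$, because $b,c<3/2$. By \eqref{boch}, $\La^b\psi\le0$ wherever $\psi=0$. Together with \eqref{scale} and $1/t=r^{-c}$, this gives
\[
\dt\psi+\La^b\psi+f_1(\psi)\le Cr^{-m_0}\one_{B_{2r}} .
\]
Since $\beta-a>m_0$, \eqref{lower} and \eqref{source} show that the right-hand side is at most $\mu+G$ if $t_0$ is small. We subtract the equation $\dt\phi+\La^b\phi+f_1(\phi)=\mu+\ell\phi$ and note that $-\phi\le(\psi-\phi)^+$. Then \eqref{kato2} and \eqref{gron} yield $(\psi-\phi)^+\le e^{\ell T}EG$. By \eqref{EG}, this is at most $y_2-y_1$ for small $t_0$. As $\psi=y_2$ on $\mathcal K$, the proof is complete.
\end{proof}

We can now collect the results.

\begin{corollary}
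Let $A=B=C$ be the Dirichlet Laplacian, let $\rho,\sigma,\tau\in(0,1/2)$, and let $F$ be $F_{reg}$ or $F_{log}$.
\begin{itemize}
\item[\rm(i)] The solution is unique for all $P$ as in \eqref{hpP}, all data as in \eqref{hpz} and all $u\in L^2(Q)$ if and only if \eqref{H2} holds.
\item[\rm(ii)] It is unique for all such $P$ and data and all $u\in L^\infty(Q)$ if and only if \eqref{Hinf} holds. The same equivalence is true if only $u=0$ is allowed.
\item[\rm(iii)] Let $F=F_{reg}$, and fix $P$ as in \eqref{hpP} with $P(0)>0$. The solution is unique for all such data and all $u\in L^2(Q)$ if and only if $P$ is constant or \eqref{H2} holds.
\end{itemize}
\end{corollary}

\begin{proof}
Parts (i) and (ii) follow from Theorems~\ref{Unique}, \ref{Forced} and~\ref{Free}. For (iii), a bounded concave function on $\R$ is constant, so Theorem~\ref{Forced} covers every nonconstant $P$. If $P$ is constant, Proposition~\ref{Master} applies to the difference of two solutions with $d=\Sigma=g=0$ and shows that it vanishes.
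\end{proof}

\begin{remark}
The two thresholds differ when $\tau>\sigma$. For instance, let $\rho=\sigma=1/20$ and $\tau=1/4$, assume \eqref{hpforced}, and take zero initial data. Then every bounded control, and hence every control admissible in \cite{CGSc}, has exactly one state. Nevertheless, the control-to-state correspondence is multivalued on every ball of $L^2(Q)$ centered at the origin. These are the sets on which it is differentiated in \cite{CGSc}.
\end{remark}

\begin{remark}
Our proofs use that $A=B=C$, whereas \cite{CGSc} allows three unrelated operators. We make no claim about differentiability of the control-to-state mapping in the enlarged range. We also leave open whether uniqueness fails below the thresholds for a nonconstant $P$ that is concave on $I$, such as a function that is affine on $(-1,1)$ when $F=F_{log}$.
\end{remark}

\end{document}
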